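\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\kb}{\overline{k}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}

\begin{document}

\title{A Short Proof of Fast Non-Adaptive Learning of Erd\H{o}s--R\'enyi Graphs via Residue Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge-detecting query reveals whether a chosen set of vertices spans an edge of a hidden graph. Ta and Scarlett proved that an Erd\H{o}s--R\'enyi graph with $n$ vertices and $\kb=\Theta(n^{2\theta})$ expected edges can be recovered with high probability from $\bigO(\kb\log n)$ non-adaptive queries in time $\bigO(\kb^{1+\delta}\log n)$, for all fixed $\theta\in(0,1)$ and $\delta>0$. We give a short proof of this theorem using a deterministic design, in which each test is the union of two residue classes of vertex blocks modulo a prime. The analysis consists of one binomial tail bound, a union bound, and Markov's inequality. Unlike the earlier proofs, it needs no typical set of graphs, no recursion on the number of false candidates, and no second moments. A separate refinement, also deterministic, has expected decoding time $\bigO(\kb\log n)$.
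\end{abstract}

\section{Introduction}

Many inference tasks ask for a graph whose edges can only be observed in aggregate. In \emph{graph learning via edge-detecting queries}, a test selects a set of vertices and reports whether some edge has both endpoints in the set. The model describes, for instance, the search for reacting pairs in mixtures of chemicals~\cite{BGK}, and it is a constrained version of group testing~\cite{AJS}.

If each test may depend on earlier outcomes, then $\bigO(k\log n)$ tests identify any graph with $n$ vertices and $k$ edges~\cite{Joh}. If the tests are \emph{non-adaptive}, the worst case costs $\Omega(\min\{k^2\log n,n^2\})$ tests~\cite{AB,LFS}. Random graphs are easier. Li, Fresacher, and Scarlett~\cite{LFS} learned $G\sim\ER(n,q)$ from $\bigO(\kb\log n)$ non-adaptive tests, where $\kb=q\binom n2$, and showed that this order is optimal in the regime considered here. Their decoders for this number of tests take $\Omega(n^2)$ time. The main theorem of Ta and Scarlett~\cite[Theorem~2]{TS} lowers the time to $\bigO(\kb^{1+\delta}\log n)$.

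In this paper, we reprove that guarantee with a different scheme and a much shorter analysis. The existing proofs fix a well-behaved graph and then study a random design. We fix the design and use only the independence of the edges.

\subsection{Related Work}

Ta and Scarlett~\cite{TS} adapt the splitting method of~\cite{PS,CN} to pairs of vertex blocks. They define a typical set of graphs and control the false candidates at each level through covariance estimates. They then accelerate the decoder by passing to subproblems, which calls for pairwise independent permutations, a second typical set, and amplification.

The closest subsequent work is that of Ta~\cite{Ta}. It assigns a random affine line to each block, so that a test shared by two blocks can be located in constant time. This removes the subproblems and gives a stronger time bound, namely $\bigO(\kb\log n)$ with high probability whenever $\kb\to\infty$ and $\kb=o(n^2)$. Its proof uses a typical set with four conditions, collision laws for random lines, covariance bounds, and a second-moment analysis of the candidate process. Pham and Ta~\cite{PT} extend the splitting analysis to hypergraphs.

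Our scheme combines several known ideas. The coarse-to-fine search over block pairs is from~\cite{TS}, and shallow trees with large branching appear in~\cite{PST}. Discarding a pair that lies in a negative test is the COMP rule~\cite{LFS}, and computing the location of a shared test directly is the idea behind~\cite{Ta}. Pooling by residues modulo primes is the Chinese remainder sieve of Eppstein, Goodrich, and Hirschberg~\cite{EGH}. Inan \emph{et al.}~\cite{IKWO} showed, for standard group testing, that a fixed code of logarithmic length with small overlaps works against random defectives. Pairs of classes of a vertex partition are used in~\cite{BHRRS} for edge counting and in~\cite{TS} to form subproblems.

\subsection{Overview of Techniques and Contributions}

\paragraph{Residue classes}
Cut the vertex set into consecutively numbered blocks. For a prime $p=\Theta(\sqrt{\kb})$, test the union of every two residue classes of blocks modulo $p$. This takes $\bigO(\kb)$ tests, and a test containing blocks $x$ and $y$ is found by reducing $x$ and $y$ modulo $p$. A third block $z$ belongs to this test only if $p$ divides $(z-x)(z-y)$, which holds for a bounded number of such primes. Thus, if we use $\Theta(\log n)$ primes, it takes $\Omega(\log n)$ distinct edges to make all the tests of an edge-free pair positive. This is so unlikely that, with high probability, \emph{every} pair of blocks is classified correctly.

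\paragraph{A constant number of levels}
We apply this construction at $\bigO(1)$ block sizes, with ratio about $\kb^{\delta/3}$ between consecutive sizes. The decoder refines only pairs that really contain an edge, so false candidates do not accumulate. By linearity of expectation there are $\bigO(\kb)$ such pairs on average. Blocks with internal edges or large degrees need no separate treatment.

These two steps prove the main result, Theorem~\ref{thm:main}. Section~\ref{sec:faster}, which is not needed for that proof, reduces the expected decoding time to $\bigO(\kb\log n)$. Table~\ref{tab:results} compares the guarantees.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Reference} & \textbf{Design} & \textbf{Number of tests} & \textbf{Decoding time}\\ \hline
COMP~\cite{LFS} & random & $\bigO(\kb\log n)$ & $\Omega(n^2)$\\ \hline
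GROTESQUE-based~\cite{LFS} & random & $\bigO(\kb\log\kb\log^2 n)$ & $\bigO(\kb\log^2\kb+\kb\log n)$\\ \hline
Binary splitting~\cite{TS} & random & $\bigO(\kb\log n)$ & $\bigO(\kb^{1+\delta}\log n)$\\ \hline
Affine splitting~\cite{Ta} & random & $\bigO(\kb\log n)$ & $\bigO(\kb\log n)$\\ \hline
\textbf{Theorem~\ref{thm:main}} & deterministic & $\bigO(\kb\log n)$ & $\bigO(\kb^{1+\delta}\log n)$\\ \hline
\textbf{Theorem~\ref{thm:faster}} & deterministic & $\bigO(\kb\log n)$ & $\bigO(\kb\log n)$ in expectation\\ \hline
\end{tabular}
\vspace{0.5em}
\caption{Non-adaptive schemes with vanishing error probability for $\kb=\Theta(n^{2\theta})$.}
\label{tab:results}
\end{table*}

\section{Problem Setup and Preliminaries}

Let $V=\{0,\dots,n-1\}$. In $G=(V,E)\sim\ER(n,q)$, each two-element subset of $V$ is an edge independently with probability $q$. A test $T\subseteq V$ is \emph{positive} if it contains an edge, and \emph{negative} otherwise. All tests are chosen in advance. The decoder receives their outcomes and returns an estimate $\widehat E$, with error probability $P_e=\PP[\widehat E\ne E]$.

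\subsection{Sparsity Regime}

As in~\cite{TS}, we fix $\theta\in(0,1)$ and assume that $q$ is known and satisfies $q=\Theta(n^{-2(1-\theta)})$. Hence $\kb=\Theta(qn^2)=\Theta(n^{2\theta})$. Throughout, $n$ is sufficiently large. Implied constants may depend on $\theta$ and $\delta$, as they do in~\cite{TS}, and we make no attempt to optimize them.

\subsection{Mathematical and Computational Assumptions}

We use the word-RAM model of~\cite{TS}, in which arithmetic on $\bigO(\log n)$-bit integers and reading a test outcome take constant time.

The only external result we need is the elementary counting form of Bertrand's postulate~\cite[Ch.~5]{Sho}: for every positive integer $a$,
\begin{equation}\label{eq:bertrand}
\#\{p\text{ prime}: a<p\le 2a\}>\frac{a}{3\ln(2a)}.
\end{equation}

Define the constants
\[
d=\lceil 5/\theta\rceil,\qquad \epsilon=\frac{8^{-d}}{\mathrm{e}\,d},
\]
and let $m$ be the smallest power of two with $m\ge n\sqrt{8q/\epsilon}$. Then $m=\Theta(n^\theta)$, and so
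\begin{equation}\label{eq:m}
m^2=\Theta(\kb),\qquad m\le n,\qquad m^{d/2}\ge n^2.
\end{equation}
Let $\Pc$ consist of the first $\lceil\log_2 n\rceil$ primes in $(m,2m]$, which exist by~\eqref{eq:bertrand}. Trial division lists all primes up to $2m$ in time $\bigO(m^{3/2})=o(\kb)$, so the decoder needs no pre-processing.

\subsection{Blocks and Levels}

For a positive integer $b$ and an integer $0\le x<n/b$, the \emph{$b$-block} with label $x$ is
\[
\Gc_b(x)=\{v\in V:\lfloor v/b\rfloor=x\}.
\]
Pairs $(x,y)$ of $b$-blocks are ordered, and $x=y$ is allowed. A pair is \emph{defective} if $\Gc_b(x)\cup\Gc_b(y)$ contains an edge.

The scheme has one parameter, a power of two $B=n^{\Omega(1)}$. Let $b_0$ be the largest power of two not exceeding $n/m$, and put $b_{j+1}=\max\{b_j/B,1\}$ until reaching $b_J=1$. Then $J=\bigO(1)$. \emph{Level $j$} consists of the $b_j$-blocks. Level $0$ has at most $2m$ blocks, and level $J$ consists of single vertices.

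For $j<J$, the \emph{children} of a level-$j$ pair $(x,y)$ are the level-$(j+1)$ pairs whose first block lies in $\Gc_{b_j}(x)$ and whose second block lies in $\Gc_{b_j}(y)$. A pair has at most $B^2$ children, and each child has a unique parent.

\section{Residue Class Approach for Graph Learning}
\label{sec:main}

\subsection{Testing Procedure}

For integers $1\le b\le n/m$ and $p\in(m,2m]$, define
\[
T_{b,p}(x,y)=\{v\in V:\lfloor v/b\rfloor\equiv x\text{ or }y \pmod p\}.
\]
This set contains $\Gc_b(x)\cup\Gc_b(y)$, and it depends on $x$ and $y$ only through their residues. One residue class contains at most $\lceil n/(bp)\rceil$ blocks, and hence at most $n/p+b\le 2n/m$ vertices. Therefore
\begin{equation}\label{eq:small}
q\binom{|T_{b,p}(x,y)|}{2}\le\frac{8qn^2}{m^2}\le\epsilon .
\end{equation}
Algorithm~\ref{alg:test} gives the full design.

\begin{algorithm}[ht]
\caption{Testing Procedure}\label{alg:test}
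\begin{algorithmic}[1]
\FOR{each level $j=0,\dots,J$ and each prime $p\in\Pc$}
\STATE Test $T_{b_j,p}(\alpha,\beta)$ for all $\alpha,\beta\in\{0,\dots,p-1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Decoding Procedure}

A level-$j$ pair $(x,y)$ \emph{passes} if $T_{b_j,p}(x,y)$ is positive for every $p\in\Pc$. This property is defined for all pairs, whether or not the decoder visits them. It can be checked in $\bigO(\log n)$ time by reading the outcomes indexed by $(j,\,p,\,x\bmod p,\,y\bmod p)$. Algorithm~\ref{alg:decode} follows the passing pairs down to single vertices.

\begin{algorithm}[ht]
\caption{Decoding Procedure}\label{alg:decode}
\begin{algorithmic}[1]
\STATE Let $\Lc_0$ list all level-$0$ pairs.
\FOR{$j=0,\dots,J-1$}
\STATE Let $\Lc_{j+1}$ list the children of the passing pairs in $\Lc_j$.
\ENDFOR
\STATE Return the set $\widehat E$ of all $\{u,v\}$ with $u<v$ such that $(u,v)$ is in $\Lc_J$ and passes.
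\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic Guarantees}

\begin{theorem}\label{thm:main}
Fix $\theta\in(0,1)$ and $\delta>0$, and let $G\sim\ER(n,q)$ with $q=\Theta(n^{-2(1-\theta)})$. Let $B$ be the smallest power of two with $B\ge\kb^{\delta/3}$. Then Algorithm~\ref{alg:test} uses $\bigO(\kb\log n)$ non-adaptive tests, and with probability $1-o(1)$:
\begin{enumerate}
\item Algorithm~\ref{alg:decode} recovers $E$ exactly;
\item it runs in time $\bigO(\kb^{1+\delta}\log n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~2 of~\cite{TS} is phrased for the algorithms of that paper, with exponent $1+3.5\gamma$ for a small parameter $\gamma>0$. Taking $\delta=3.5\gamma$ gives the same guarantees in the same model, for every admissible $\theta$ and $\gamma$.
\end{remark}

The first lemma says that the edges of $G$ are unlikely to hit all members of a family of small sets with bounded overlap. It is a crude version of known bounds for read-$d$ families~\cite{GLSS}, and has a direct proof.

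\begin{lemma}\label{lem:cover}
Let $F_1,\dots,F_s\subseteq\binom V2$ be fixed sets with $q|F_i|\le\epsilon$ for all $i$, such that no element belongs to more than $d$ of them. The probability that every $F_i$ meets $E$ is at most $8^{-s}$.
\end{lemma}

\begin{proof}
We may assume $s\ge1$. Put $t=\lceil s/d\rceil$ and $M=|\bigcup_iF_i|$, so that $qM\le s\epsilon\le td\epsilon$. If every $F_i$ meets $E$, then the union contains at least $t$ edges. This has probability at most
\[
\binom Mt q^t\le\Big(\frac{\mathrm{e}\,qM}{t}\Big)^t\le(\mathrm{e}\,d\epsilon)^t=8^{-dt}\le 8^{-s}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:false}
For each pair $(x,y)$ at each level,
\[
\PP[(x,y)\text{ passes and is not defective}]\le n^{-3}.
\]
\end{lemma}

\begin{proof}
Let $b$ be the block size of the level, let $U=\Gc_b(x)\cup\Gc_b(y)$, and for $p\in\Pc$ put
\[
F_p=\binom{T_{b,p}(x,y)}{2}\setminus\binom U2 .
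\]
If $(x,y)$ passes and is not defective, then every $F_p$ meets $E$. By~\eqref{eq:small}, we have $q|F_p|\le\epsilon$.

To bound the overlap, take $f\in\binom V2\setminus\binom U2$ and choose an endpoint $v\notin U$ of $f$. Its label $z=\lfloor v/b\rfloor$ differs from $x$ and $y$, so
\[
0<|(z-x)(z-y)|<n^2 .
\]
If $f\in F_p$, then $p$ divides this integer. By~\eqref{eq:m}, the integer has at most $d$ prime factors exceeding $\sqrt m$, so $f$ lies in at most $d$ of the sets $F_p$. Lemma~\ref{lem:cover} now gives the bound $8^{-|\Pc|}\le n^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the three claims in turn.

\textbf{Decoding time.} Let $N$ be the total number of passing pairs over all levels. Level $j$ has at most $(2n/b_j)^2$ pairs. Each is defective with probability at most $q\binom{2b_j}{2}\le 2qb_j^2$. Hence Lemma~\ref{lem:false} gives
\[
\EE[N]\le\sum_{j=0}^{J}\frac{4n^2}{b_j^2}\big(2qb_j^2+n^{-3}\big)=\bigO(\kb).
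\]
By Markov's inequality, $N\le B\kb$ with probability $1-\bigO(1/B)=1-o(1)$. The decoder handles at most $4m^2+B^2N$ pairs, each in $\bigO(\log n)$ time. On this event, its running time is therefore $\bigO(B^3\kb\log n)=\bigO(\kb^{1+\delta}\log n)$.

\textbf{Error probability.} Let $\{u,v\}\in E$ with $u<v$. The pairs $(\lfloor u/b_j\rfloor,\lfloor v/b_j\rfloor)$ for $j=0,\dots,J$ are defective, so they all pass. The first is in $\Lc_0$, and each later one is a child of its predecessor. Thus $\{u,v\}\in\widehat E$. Conversely, a non-edge in $\widehat E$ gives a level-$J$ pair that passes and is not defective. Lemma~\ref{lem:false} and a union bound yield $P_e\le n^2\cdot n^{-3}=1/n$.

\textbf{Number of tests.} There are at most $(J+1)|\Pc|(2m)^2=\bigO(\kb\log n)$ tests.
\end{proof}

\section{Improved Decoding Time via Intermediate Tests}
\label{sec:faster}

Theorem~1 of~\cite{TS} also offers decoding time $\bigO(\kb\log^2n)$ after polynomial-time pre-processing, with a further factor $\log^2\kb$ when $\theta\le1/2$. To cover this variant as well, we replace the enumeration of all children of a pair by a pruned search.

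\subsection{Testing and Decoding Procedures}

Now let $B$ be the largest power of two not exceeding $\sqrt m$. For $1\le i\le\log_2B$, let $p_i$ be the smallest prime in $(m/2^i,2m/2^i]$, which exists by~\eqref{eq:bertrand}. These primes are distinct and exceed $\sqrt m$. In addition to the tests of Algorithm~\ref{alg:test}, we perform all tests
\[
T_{b_j/2^i,\,2^ip_i}(\alpha,\beta),\qquad 0\le\alpha,\beta<2^ip_i,
\]
for $j<J$ and $1\le i\le\log_2(b_j/b_{j+1})$. They also satisfy~\eqref{eq:small}, whose derivation did not use primality.

View a level-$j$ pair $(x,y)$, with $j<J$ and $b=b_j$, as the root of a tree obtained by repeatedly halving both blocks. The nodes at depth $i$ are the at most $4^i$ pairs $(x',y')$ of $(b/2^i)$-blocks with $\lfloor x'/2^i\rfloor=x$ and $\lfloor y'/2^i\rfloor=y$. The leaves are the level-$(j+1)$ children of $(x,y)$. For $i\ge1$, the test of such a node is $T_{b/2^i,\,2^ip_i}(x',y')$.

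A node \emph{survives} if the root passes and all non-root nodes on the path to it, including the node itself, have positive tests. We modify Step~3 of Algorithm~\ref{alg:decode} as follows. For each passing pair in $\Lc_j$, search its tree from the root, turn back at every negative test, and put only the surviving leaves into $\Lc_{j+1}$.

\subsection{Algorithmic Guarantees}

\begin{theorem}\label{thm:faster}
Fix $\theta\in(0,1)$, and let $G\sim\ER(n,q)$ with $q=\Theta(n^{-2(1-\theta)})$. The modified scheme uses $\bigO(\kb\log n)$ non-adaptive tests, has $P_e\le1/n$, and has expected decoding time $\bigO(\kb\log n)$. In particular, it runs in time $\bigO(\kb\log^2n)$ with probability $1-o(1)$, without pre-processing.
\end{theorem}

\begin{proof}
We have added at most $4m^2\log_2b_0=\bigO(\kb\log n)$ tests. A defective node has a positive test, so no edge is lost, and the bound on $P_e$ follows as before.

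For the running time, fix a root $(x,y)$ at level $j$, put $b=b_j$ and $U=\Gc_b(x)\cup\Gc_b(y)$, and fix a path from the root to a node of depth $i$. We treat the edges inside $U$ and the remaining edges separately. These two sets of edges are independent.

\textbf{Edges inside $U$.} Mark the root if it is defective, and mark any other node if its test contains an edge inside $U$. At depth $h\ge1$, the sub-blocks of $\Gc_b(x)$ have at most $2^h$ consecutive labels, which are distinct modulo $2^hp_h$. The same holds for $\Gc_b(y)$. A depth-$h$ test therefore meets $U$ in at most four $(b/2^h)$-blocks. So a node at depth $h$ is marked with probability at most $8qb^24^{-h}$, and this bound also holds for the root.

\textbf{Other edges.} Suppose that a vertex $v\notin U$ lies in the depth-$h$ test on the path. Dividing the labels by $2^h$ and rounding down shows that $z=\lfloor v/b\rfloor$ is congruent to $x$ or $y$ modulo $p_h$. Thus $p_h$ divides $(z-x)(z-y)$. As in Lemma~\ref{lem:false}, this happens for at most $d$ values of $h$. By Lemma~\ref{lem:cover}, for each $0\le h\le i$, the probability that every test at depths $h+1,\dots,i$ of the path contains an edge not inside $U$ is at most $8^{-(i-h)}$.

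\textbf{Counting survivors.} If the root is defective and the depth-$i$ node survives, then the path has a deepest marked node, and every later test on it contains an edge not inside $U$. Summing over the depth $h$ of that marked node, and using Lemma~\ref{lem:false} for a non-defective root, we bound the survival probability by
\[
n^{-3}+\sum_{h=0}^{i}8qb^24^{-h}8^{-(i-h)}\le n^{-3}+16qb^24^{-i}.
\]
The trees rooted at level $j$ have at most $4^i(2n/b)^2\le4n^2$ nodes of depth $i$ in total. For each $(j,i)$, the expected number of survivors is therefore at most $4/n+64qn^2=\bigO(\kb)$.

The decoder spends $\bigO(m^2\log n)$ time checking $\Lc_0$, constant time per surviving non-leaf node, and $\bigO(\log n)$ time per surviving leaf. There are $\bigO(\log n)$ choices of $(j,i)$, and only $J=\bigO(1)$ of them correspond to leaves. The expected time is thus $\bigO(\kb\log n)$, and the last claim follows from Markov's inequality.
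\end{proof}

\section{Conclusion}

The theorem of Ta and Scarlett follows from two properties of a fixed design: each test is small, and the tests assigned to a pair of blocks have bounded overlap outside that pair. Residue classes provide both properties and make the tests easy to locate. We have not reproved the stronger result of Ta~\cite{Ta}, since our $\bigO(\kb\log n)$ time bound holds in expectation and our overlap bound needs $\kb$ to grow polynomially in $n$. It would be interesting to remove these two restrictions while keeping the design explicit.

\begin{thebibliography}{99}

\bibitem{BGK} M.~Bouvel, V.~Grebinski, and G.~Kucherov, ``Combinatorial search on graphs motivated by bioinformatics applications: A brief survey,'' in \emph{Proc. WG}, 2005.

\bibitem{AJS} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019.

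\bibitem{Joh} P.~Johann, ``A group testing problem for graphs with several defective edges,'' \emph{Discrete Appl. Math.}, vol.~117, 2002.

\bibitem{AB} H.~Abasi and N.~H. Bshouty, ``On learning graphs with edge-detecting queries,'' in \emph{Proc. ALT}, 2019, arXiv:1803.10639.

\bibitem{LFS} Z.~Li, M.~Fresacher, and J.~Scarlett, ``Learning Erd\H{o}s--R\'enyi random graphs via edge detecting queries,'' in \emph{Proc. NeurIPS}, 2019, arXiv:1905.03410.

\bibitem{TS} H.~Ta and J.~Scarlett, ``A fast binary splitting approach for non-adaptive learning of Erd\H{o}s--R\'enyi graphs,'' arXiv:2511.17240, 2025.

\bibitem{PS} E.~Price and J.~Scarlett, ``A fast binary splitting approach to non-adaptive group testing,'' in \emph{Proc. RANDOM}, 2020, arXiv:2006.10268.

\bibitem{CN} M.~Cheraghchi and V.~Nakos, ``Combinatorial group testing and sparse recovery schemes with near-optimal decoding time,'' in \emph{Proc. FOCS}, 2020, arXiv:2006.08420.

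\bibitem{Ta} H.~Ta, ``Non-adaptive learning of sparse Erd\H{o}s--R\'enyi graphs via affine splitting,'' arXiv:2609.33704, 2026.

\bibitem{PT} H.~Pham and H.~Ta, ``A fast hierarchical splitting approach for non-adaptive learning of random hypergraphs,'' arXiv:2605.09970, 2026.

\bibitem{PST} E.~Price, J.~Scarlett, and N.~Tan, ``Fast splitting algorithms for sparsity-constrained and noisy group testing,'' \emph{Inf. Inference}, vol.~12, 2023.

\bibitem{EGH} D.~Eppstein, M.~T. Goodrich, and D.~S. Hirschberg, ``Improved combinatorial group testing algorithms for real-world problem sizes,'' \emph{SIAM J. Comput.}, vol.~36, 2007.

\bibitem{IKWO} H.~A. Inan, P.~Kairouz, M.~Wootters, and A.~\"Ozg\"ur, ``On the optimality of the Kautz--Singleton construction in probabilistic group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{BHRRS} P.~Beame, S.~Har-Peled, S.~Natarajan Ramamoorthy, C.~Rashtchian, and M.~Sinha, ``Edge estimation with independent set oracles,'' arXiv:1711.07567, 2017.

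\bibitem{Sho} V.~Shoup, \emph{A Computational Introduction to Number Theory and Algebra}, 2nd~ed. Cambridge University Press, 2009.

\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Struct. Algorithms}, vol.~47, 2015.

\end{thebibliography}

\end{document}
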